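# A Simpler Analysis of Importance Weighted Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of the label complexity bound of Beygelzimer, Dasgupta and Langford for IWAL(loss-weighting). The bound holds with high probability, for finite hypothesis classes and $[0,1]$-valued losses of finite slope asymmetry. In each round we subtract the smallest loss among the remaining hypotheses. This leaves the run of the algorithm unchanged and puts their importance weighted losses in $[0,1]$, so the usual argument for passive learning applies. The same device also justifies the data-dependent pruning threshold in the early version of their paper.

## 1 Introduction

An active learner pays only for the labels it requests, but the sample it collects is biased. Importance weighting corrects the bias by giving weight $1/p$ to a label requested with probability $p$. Since these weights can be arbitrarily large, the deviation bounds of passive learning do not apply directly.

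Beygelzimer, Dasgupta and Langford [1, 2] showed how to choose $p$ so that learning succeeds anyway. Their algorithm, IWAL(loss-weighting), gradually prunes a finite class $H$ under a loss with values in $[0,1]$. Their main theorem says that, with confidence $1-\delta$, the expected number of labels it requests from $T$ examples is at most

$$
4\theta\, C_l\left(L^*T+O\Big(\sqrt{T\ln(|H|T/\delta)}\Big)\right).
$$

Here $L^*$ is the best loss in $H$, $C_l$ is the slope asymmetry of the loss, and $\theta$ is the disagreement coefficient.

**Complications in the Existing Proof.** Most of the work in [1, 2] goes into showing that pruning keeps the best hypothesis and discards the poor ones. Three complications arise.

1. The weighted loss of a single hypothesis is unbounded. The proof therefore builds a martingale for every *pair* of hypotheses.
2. The pair is chosen from a random set, and its increments are bounded only while both members remain. A complete argument must stop each of these martingales.
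3. In [1] the pruning threshold depends on the number of remaining hypotheses, and the union bound counts only those. That step is unjustified, since the remaining set depends on the data. The final version [2] changes the algorithm to use $|H|$.

**Shifting the Losses.** The algorithm only compares losses, so we may subtract a common number from all the losses of a round. We subtract the smallest loss of a remaining hypothesis. What is left lies between $0$ and the query probability $p$, and after weighting it lies in $[0,1]$. Up to a common offset, each remaining hypothesis thus has a loss estimate with exactly the Hoeffding tail bound of a fully labeled sample.

This observation (Lemma 1) replaces the analysis of pairs. For the threshold of [2], the generalization bound then takes a few lines, and its constant improves by a factor of four (section 4). Section 5 converts it into the label complexity bound. That short calculation is due to [1], and we include it in full. Section 6 is needed only for the data-dependent threshold of [1], for which we know of no earlier complete proof. The one external result we use is the Hoeffding–Azuma inequality.

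### 1.1 Additional Prior Work

Cortes, DeSalvo, Gentile, Mohri and Zhang [5, 6] obtain sharper guarantees for variants of IWAL by a finer analysis. Citovsky et al. [4] carry the proof of [2] over to subset selection. As far as we know, these analyses all retain the pairwise martingales.

Subtracting each round's smallest loss is a familiar normalization in online learning [7], and Cesa-Bianchi and Shamir [3] shift losses to reduce their range in bandit problems. We have not seen it applied to IWAL. The passive argument that it makes available is the one for Hoeffding races [12] and successive elimination [8].

Section 6 pays a union bound only for hypotheses that could plausibly win. That principle also underlies Holm's step-down test [11] and the locally simultaneous inference of Zrnic and Fithian [13].

## 2 Preliminaries

Examples $(x_t,y_t)$ are drawn independently from a distribution $D$ on $X\times Y$, with $Y$ finite. The class $H$ is a finite set of functions $X\to Z$, and the loss is $l:Z\times Y\to[0,1]$. Write

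$$
l_t(h)=l(h(x_t),y_t),\qquad L(h)=\mathbf E_{(x,y)\sim D}\,l(h(x),y).
$$

Fix a minimizer $h^*\in H$ of $L$, put $L^*=L(h^*)$, and fix $\delta\in(0,1)$. The symbol $\mathbf E_t$ denotes expectation conditional on the examples and coin flips of the first $t$ rounds.

We use the Hoeffding–Azuma inequality in the following form [9, Lemma A.7]. If each $W_i\in[0,1]$ is determined by the first $i$ rounds, then for every $t\ge1$ and $a>0$,

$$
\mathbf P\left[\,\Big|\frac1t\sum_{i=1}^t\big(W_i-\mathbf E_{i-1}W_i\big)\Big|>a\right]\le 2e^{-2ta^2}. \tag{1}
$$

## 3 The Loss-Weighting Algorithm

**Algorithm 1** IWAL(loss-weighting) [1, 2]

Start with $H_1=H$. In round $t=1,2,\dots$:

1. On seeing $x_t$, compute $p_t=\max_{f,g\in H_t,\;y\in Y}\big[l(f(x_t),y)-l(g(x_t),y)\big]$.
2. Using fresh randomness, draw $Q_t\in\{0,1\}$ with mean $p_t$. Ask for $y_t$ if $Q_t=1$.
3. Output a minimizer $h_t$ over $H_t$ of
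$$L_t(h)=\frac1t\sum_{i=1}^t\frac{Q_i}{p_i}\,l_i(h),\qquad\text{where } 0/0=0.$$
4. Keep $H_{t+1}=\{h\in H_t: L_t(h)\le L_t(h_t)+\Delta_t\}$.

The threshold $\Delta_t$ is either the *fixed threshold* of [2] or the *data-dependent threshold* of [1]. These are, respectively,

$$
\Delta_t=\sqrt{\frac8t\ln\frac{2t(t+1)|H|^2}{\delta}}
\qquad\text{and}\qquad
\Delta_t=\sqrt{\frac8t\ln\frac{t(t+1)|H_t|^2}{\delta}} .
$$

Both exceed $2$ for $t\le3$. Both decrease from $t=3$ on, because $(\ln t)/t$ and $(\ln(t+1))/t$ do.

## 4 A Generalization Bound

**Theorem 4.1.** *Let $H$ be finite and let the loss take values in $[0,1]$. For any $D$ and either threshold, with probability at least $1-\delta$, the following hold for all $t\ge1$:*

*(a) $h^*\in H_{t+1}$;*

*(b) $L(h_t)\le L^*+\Delta_t/2$;*

*(c) every $h\in H_{t+1}$ has $L(h)\le L^*+\frac52\Delta_t$. For the fixed threshold, $\frac52$ can be replaced by $\frac32$.*

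Part (b) implies the bound $L(h_T)\le L^*+2\Delta_{T-1}$ of [1, Theorem 4.1]. That bound is trivial for $T=2,3$, and afterwards $\Delta_T\le\Delta_{T-1}$.

The following lemma is where the importance weights are dealt with. It holds whatever threshold is used.

**Lemma 1.** *There are random variables $c_t$ and $e_t(h)$, for $t\ge 1$ and $h\in H$, such that*

$$
L_t(h)=L(h)+c_t+e_t(h)\qquad\text{whenever } h\in H_t, \tag{2}
$$

*and $\mathbf P[\,|e_t(h)|>a\,]\le2e^{-2ta^2}$ for each fixed $t$, $h\in H$ and $a>0$.*

*Proof.* Let $m_i=\min_{g\in H_i}l_i(g)$. Set

$$
W_i(h)=\frac{Q_i}{p_i}\big(l_i(h)-m_i\big)\ \text{ if } h\in H_i,\qquad W_i(h)=0\ \text{ otherwise}.
$$

For $h\in H_i$ we have $0\le l_i(h)-m_i\le p_i$, so $W_i(h)$ always lies in $[0,1]$. By (1), the variable $e_t(h)=\frac1t\sum_{i\le t}\big(W_i(h)-\mathbf E_{i-1}W_i(h)\big)$ has the stated tail bound.

The set $H_i$ is known before round $i$. If $h\in H_i$, averaging $W_i(h)$ over the coin gives $l_i(h)-m_i$; when $p_i=0$, both are zero. Hence $\mathbf E_{i-1}W_i(h)=L(h)-\mathbf E_{i-1}m_i$. A member of $H_t$ belongs to every earlier $H_i$, so averaging over $i\le t$ gives (2) with $c_t=\frac1t\sum_{i\le t}\big(\frac{Q_i}{p_i}m_i-\mathbf E_{i-1}m_i\big)$. ∎

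The offset $c_t$ may be huge, but it cancels from every comparison.

*Proof of Theorem 4.1 for the fixed threshold.* By Lemma 1 and a union bound, $|e_t(h)|\le\Delta_t/4$ for all $t$ and $h$, except with probability at most $\sum_t\sum_h\delta/(t(t+1)|H|^2)\le\delta$. Assume this event.

If $h^*\in H_t$, as is true for $t=1$, then (2) gives

$$
0\le L(h)-L^*\le L_t(h)-L_t(h^*)+\Delta_t/2\qquad\text{for all }h\in H_t .
$$

Taking $h=h_t$ shows that $L_t(h^*)\le L_t(h_t)+\Delta_t/2$, so $h^*$ is never discarded. The difference $L_t(h)-L_t(h^*)$ is at most $0$ for $h=h_t$ and at most $\Delta_t$ for $h\in H_{t+1}$. This gives (b) and (c). ∎

## 5 Label Complexity

We now count queries. Following the proofs in [1, 2], we measure the expected number of labels by

$$
N_T=\sum_{t=1}^T\mathbf E_{t-1}Q_t ,
$$

in which each round is averaged over its own example and coin.

### 5.1 Two parameters of the learning problem

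Both definitions come from [1]. The second extends Hanneke's coefficient for $0$–$1$ loss [10].

**Definition 1.** The *slope asymmetry* $C_l$ is the least $C\ge1$ such that
$$|l(z,y')-l(z',y')|\le C\,|l(z,y)-l(z',y)|\qquad\text{for all } z,z'\in Z,\ y,y'\in Y.$$

**Definition 2.** Let $d_h(x)=\max_y|l(h(x),y)-l(h^*(x),y)|$ and $B(r)=\{h\in H:\mathbf E_x\,d_h(x)\le r\}$. The *disagreement coefficient* is the least $\theta$ such that
$$\mathbf E_x\max_{h\in B(r)}d_h(x)\le\theta r\qquad\text{for all } r\ge0 .$$

### 5.2 Upper bound on label complexity

**Theorem 5.1.** *Let $H$ be finite, and let the loss take values in $[0,1]$ and have finite slope asymmetry $C_l$. For any $D$ and either threshold, with probability at least $1-\delta$, for all $T\ge1$,*

$$
N_T\le4\theta\,C_l\left(L^*T+8\sqrt{T\ln\frac{2T^2|H|^2}{\delta}}\right).
$$

*Proof.* By the triangle inequality, $p_t\le2\max_{h\in H_t}d_h(x_t)$. Therefore

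$$
H_t\subseteq B(r)\quad\text{implies}\quad\mathbf E_{t-1}Q_t\le2\theta r. \tag{3}
$$

Since $H=B(1)$, the first round contributes at most $2\theta$.

For every $(x,y)$, Definition 1 gives $d_h(x)\le C_l\big(l(h(x),y)+l(h^*(x),y)\big)$. Taking expectations, $\mathbf E_x\,d_h(x)\le C_l(L(h)+L^*)$. On the event of Theorem 4.1, we may thus apply (3) to $H_{t+1}$ with $r=C_l(2L^*+\frac52\Delta_t)$. Summing over rounds,

$$
N_T\le4\theta\,C_l\Big(L^*T+\frac12+\frac54\sum_{t<T}\Delta_t\Big).
$$

Put $\Lambda=\ln(2T^2|H|^2/\delta)\ge\ln2$. For $t<T$ we have $\Delta_t\le\sqrt{8\Lambda/t}$, so the last two terms total at most $\frac12+\sqrt{50\,T\Lambda}\le8\sqrt{T\Lambda}$. ∎

This is Theorem 5.2 of [1], with the same leading constant and an explicit second term. The statement in [1] leaves out the confidence $1-\delta$, which its proof uses and which [2] supplies.

For the unconditional expectation, note that (3) bounds every round by $2\theta$ even when the event of Theorem 4.1 fails. So $\mathbf E\sum_{t\le T}Q_t$ obeys the same bound with $2\theta\delta T$ added, a term that is absorbed into the $O(\cdot)$ when $\delta\le1/\sqrt T$. The realized number of labels is controlled as well: by (1), for each $T$ it is within $\sqrt{(T/2)\ln(2/\delta)}$ of $N_T$ with probability at least $1-\delta$.

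## 6 The Data-Dependent Threshold

It remains to prove Theorem 4.1 when $\Delta_t$ depends on $|H_t|$. We rank the hypotheses by true loss and give rank $k$ a share of the failure probability proportional to $1/k^2$. Every hypothesis ranked high enough to be a possible winner then survives, which keeps $|H_t|$ large enough.

*Proof of Theorem 4.1 for the data-dependent threshold.* By the choice of $p_i$, values of $L_t$ on $H_t$ differ by at most $1$. Since $\Delta_t>2$ for $t\le3$, the claims are trivial in those rounds, and $H_4=H$.

List $H$ as $g_1=h^*,g_2,\dots$ in nondecreasing order of $\epsilon_k=L(g_k)-L^*$. Define

$$
a_t(k)=\sqrt{\frac1{2t}\ln\frac{t(t+1)k^2}{\delta}},\qquad\text{so that}\qquad\Delta_t=4a_t(|H_t|).
$$

By Lemma 1, $|e_t(g_k)|\le a_t(k)$ for all $t\ge4$ and all $k$, except with probability at most

$$
\sum_{t\ge4}\sum_{k\ge1}\frac{2\delta}{t(t+1)k^2}=\frac{\pi^2}{12}\,\delta<\delta .
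$$

Assume this event.

Let $K_t$ be the largest $k\le|H|$ with $\epsilon_k\le2a_t(k)$. It exists because $\epsilon_1=0$. For $t\ge4$ the quantity $a_t(k)$ decreases in $t$, so $K_{t+1}\le K_t$. We show by induction that $g_1,\dots,g_{K_t}\in H_t$, which is true at $t=4$.

Suppose it is true at $t$. Then $K_t\le|H_t|$, so $a=a_t(K_t)$ is at most $\Delta_t/4$. By (2), every $g_k\in H_t$ satisfies

$$
\epsilon_k\le L_t(g_k)-L_t(h^*)+a_t(k)+a_t(1). \tag{4}
$$

For $g_k=h_t$ this gives $\epsilon_k\le2a_t(k)$, and hence $k\le K_t$. Thus $|e_t(h_t)|\le a$ and $L(h_t)-L^*\le2a\le\Delta_t/2$, which is (b). For each $j\le K_t$, (2) now yields

$$
L_t(g_j)-L_t(h_t)\le\epsilon_{K_t}+2a\le4a\le\Delta_t .
$$

So $g_1,\dots,g_{K_t}\in H_{t+1}$. This completes the induction and proves (a).

For (c), take $g_k\in H_{t+1}$. If $k\le K_t$, then $\epsilon_k\le2a\le\Delta_t/2$. Otherwise $a_t(k)<\epsilon_k/2$, and (4) gives $\epsilon_k\le\Delta_t+\epsilon_k/2+\Delta_t/4$, that is, $\epsilon_k\le\frac52\Delta_t$. ∎
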